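# How Far Gaussian CKA Can Fall Below Linear CKA at Large Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small Gaussian RBF Centered Kernel Alignment (CKA) can be relative to linear CKA. For $N$ examples of bounded eccentricity, the smallest ratio at every sufficiently large bandwidth $\sigma$ is of order $N^{-2}$, and of order $N^{-3/2}$ for scalar features. If instead the dimensions are fixed and linear CKA is at least $\sigma^{-\beta}$, the smallest ratio converges to an explicit step function of $\beta$.

## 1 Introduction

Centered Kernel Alignment (CKA) [1] normalizes the Hilbert–Schmidt Independence Criterion (HSIC) [2], and is widely used to compare neural representations [3]. The usual base kernels are the linear and Gaussian RBF kernels. A Gaussian kernel detects every form of dependence, so Gaussian CKA is positive whenever linear CKA is. We ask how much of the linear similarity it must retain.

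Alvarez [4] proved that, for a fixed pair of representations, Gaussian CKA tends to linear CKA at rate $1/\sigma^2$ as the bandwidth $\sigma$ grows. He also argued heuristically that the *relative* error is at most about $(\rho/\sigma)^2$, where the eccentricity $\rho$ is the ratio of diameter to median distance. Relative error is the quantity reported in his experiments. Later work [5] states the eccentricity estimate in additive form and treats kernel PCA; related large-bandwidth expansions appear in [6]. An additive estimate gives no positive lower bound on Gaussian CKA once linear CKA is smaller than the error term.

We know of no earlier sharp multiplicative comparison. One obstacle is that the Gaussian reproducing kernel Hilbert space contains no nonzero polynomial [7]. Xu and Stein [8] and Dette and Zhigljavsky [9] quantified this in one variable for special designs, such as derivatives observed at one point. Our scalar example uses a functional of their type. For arbitrary designs, the closest result is Vybíral's strengthening of the Schur product theorem [10]. It implies that an $N\times N$ Gaussian Gram matrix dominates $1/N$ times the *constant* kernel. We borrow from it the idea of treating the Gaussian kernel as a square.

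We prove that Gaussian HSIC dominates a multiple of order $N^{-2}$ of *linear* HSIC, in every dimension. We then construct representations of eccentricity below $8$ that attain this order at all sufficiently large bandwidths. Thus the convergence in [4] cannot be made uniform in relative terms, even with $N$, $\rho$ and the dimensions all bounded. The extremal representations depend on $\sigma$ and have small linear CKA. Our last theorem determines how small it must be for a given loss to occur.

## 2 Background and notation

### 2.1 Representations and eccentricity

Let $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^{N\times q}$ have rows $x_i,y_i$ and mean rows $\bar x,\bar y$, where $N\ge2$. Let $d_X$ be the median of the distances $|x_i-x_j|$, $i<j$, and define $d_Y$ likewise. We assume both are positive. Put

$$\rho=\max\left(\frac{\operatorname{diam}X}{d_X},\frac{\operatorname{diam}Y}{d_Y}\right),\qquad t=\frac\rho\sigma .$$

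As in [3], [4], bandwidth is measured in median distances. We therefore use the scaled features

$$u_i=\frac{x_i-\bar x}{\sigma d_X},\qquad v_i=\frac{y_i-\bar y}{\sigma d_Y},\qquad |u_i|,|v_i|\le t .$$

### 2.2 HSIC and the CKA ratio

Let $K_G=(e^{-|u_i-u_j|^2/2})$ and $K_{\rm lin}=(u_i\cdot u_j)$. Define $L_G,L_{\rm lin}$ in the same way from the $v_i$. With $H=I-\mathbf 1\mathbf 1^T/N$ and $\overline K=HKH$,

$$\mathrm{CKA}(K,L)=\frac{\operatorname{tr}(\overline K\,\overline L)}{\|\overline K\|_F\|\overline L\|_F}.$$

We write $\mathrm{CKA}_G=\mathrm{CKA}(K_G,L_G)$ and $\mathrm{CKA}_{\rm lin}=\mathrm{CKA}(K_{\rm lin},L_{\rm lin})$. Up to a common factor, the two HSIC values are

$$g=N^{-2}\operatorname{tr}(\overline K_G\overline L_G),\qquad \ell=N^{-2}\operatorname{tr}(\overline K_{\rm lin}\overline L_{\rm lin}).$$

For $\ell>0$, our object of study is

$$R=\frac{\mathrm{CKA}_G}{\mathrm{CKA}_{\rm lin}}=\frac1{\kappa_X\kappa_Y}\cdot\frac g\ell,\qquad \kappa_X=\frac{\|\overline K_G\|_F}{\|\overline K_{\rm lin}\|_F},\quad \kappa_Y=\frac{\|\overline L_G\|_F}{\|\overline L_{\rm lin}\|_F}.\tag{1}$$

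The relative error of [4] is $|R-1|$. Fix $\rho_0\ge8$, and call a pair $(X,Y)$ *admissible* if $\ell>0$ and $\rho\le\rho_0$.

### 2.3 The Gaussian feature map

In any dimension, let $\Psi(z)$ be the square-summable sequence, indexed by multi-indices, with entries

$$\Psi_\alpha(z)=e^{-z\cdot z/2}\,z^\alpha/\sqrt{\alpha!}.$$

Then $\langle\Psi(z),\Psi(z')\rangle=e^{-|z-z'|^2/2}$ and $\Psi(u,v)=\Psi(u)\otimes\Psi(v)$. Let $\nu$ be the empirical distribution of the points $(u_i,v_i)$ minus the product of its marginals. Writing $z=(u,v)$, we have

$$g=\Big\|\int\Psi(z)\,d\nu\Big\|^2,\qquad \ell=\Big\|\int uv^T\,d\nu\Big\|_F^2.\tag{2}$$

We use the standard lowering operators [11]. The $\alpha$ entry of $a_ke$ is $\sqrt{\alpha_k+1}$ times the entry of $e$ whose index is $\alpha$ with $\alpha_k$ increased by one. Direct calculation gives

$$a_k\Psi(z)=z_k\Psi(z),\qquad a_ka_l^*-a_l^*a_k=\delta_{kl}I.\tag{3}$$

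We apply these operators only to sequences that decay faster than every power of $|\alpha|$.

## 3 Sharp bounds on the ratio of Gaussian to linear CKA

We prove a general lower bound in Section 3.1 and show that its order is attained in Section 3.2. Section 3.3 treats the dependence on the size of linear CKA.

### 3.1 A lower bound at every bandwidth

**Theorem 1.** *For all $N,p,q$ and all $\sigma>0$,*

$$\ell\le2N(N+1)(1+2t^2)^2\,g.\tag{4}$$

*Consequently, if $\ell>0$,*

$$R\ge\frac1{2N(N+1)\,(1+2t^2)^2\,(1+\sqrt N\,t^2/2)^2}.$$

Lemma 1 controls the normalizing factors in Eq. 1. Lemma 2, the main step, bounds the action of the operators $a_k^*$ on kernel principal directions.

*Note.* There is no corresponding upper bound. For $X=(-1,0,1)^T$ and $Y=(1,0,1+\delta)^T$, linear CKA tends to zero as $\delta\to0$. Gaussian CKA has a positive limit, since the limiting $\nu$ is nonzero.

**Lemma 1.** *We have $\|\overline K_{\rm lin}\|_F\ge N/(8\sqrt p\,\sigma^2)$ and*

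$$|\kappa_X-1|\le t^2\min(\sqrt N/2,\ \sqrt p\,\rho^2).$$

*The same holds for $Y$, with $q$ in place of $p$.*

*Proof.* At least half of the pairs satisfy $|u_i-u_j|\ge1/\sigma$. Hence

$$\operatorname{tr}\overline K_{\rm lin}=\frac1N\sum_{i<j}|u_i-u_j|^2\ge\frac N{8\sigma^2}.$$

The rank is at most $p$, which proves the first claim.

Put $\Delta_{ij}=|u_i-u_j|^2/2\le t^2/2$. Centering the matrix $(1-\Delta_{ij})$ gives $\overline K_{\rm lin}$, and centering does not increase the Frobenius norm. Therefore

$$\|\overline K_G-\overline K_{\rm lin}\|_F\le\frac12\Big(\sum_{i,j}\Delta_{ij}^4\Big)^{1/2}\le\frac{t^2}4\Big(\sum_{i,j}\Delta_{ij}^2\Big)^{1/2}.$$

The last sum is at most $4N\sum_i|u_i|^4\le4N\|\overline K_{\rm lin}\|_F^2$. It is also at most $N^2t^4/4$. These two estimates give the two bounds. $\Box$

Let $\phi(z)=\Psi(z/\sqrt2)$. These are unit vectors, and the Gaussian kernel equals $\langle\phi(z),\phi(z')\rangle^2$. Define

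$$S_X=\frac1N\sum_{r=1}^N\phi(u_r)\phi(u_r)^T.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $e_1,e_2,\dots$

**Lemma 2.** *Let $w\in\mathbb R^p$ be a unit vector and $a=\sum_kw_ka_k$. Then $\|a^*e_m\|^2\le m(1+t^2/2)$ for every $m$.*

*Proof.* The vectors $\eta_j\in\mathbb R^N$ with entries $\eta_j(r)=\langle\phi(u_r),e_j\rangle/\sqrt{N\lambda_j}$ are orthonormal, and

$$e_j=\frac1{\sqrt{N\lambda_j}}\sum_r\eta_j(r)\phi(u_r).$$

By Eq. 3, $a$ preserves the span of the $e_j$, and

$$\langle e_i,ae_j\rangle=\sqrt{\lambda_i/\lambda_j}\ \eta_i^T\Theta\eta_j,\qquad\Theta=\operatorname{diag}\big(w\cdot u_r/\sqrt2\big).$$

Put $F_{ij}=\langle e_i,ae_j\rangle^2$. Since $\lambda_i\le\lambda_j$ for $i\ge j$,

$$\sum_{i\ge j}F_{ij}\le|\Theta\eta_j|^2\le t^2/2.\tag{5}$$

Bessel's inequality and Eq. 3 give, for each $i$,

$$\sum_jF_{ij}\le\|a^*e_i\|^2=1+\|ae_i\|^2=1+\sum_jF_{ji}.$$

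Sum over $i<m$, and cancel the terms with both indices below $m$. By Eq. 5,

$$\sum_{i<m}\sum_{j\ge m}F_{ij}\le m-1+\sum_{i<m}\sum_{j\ge m}F_{ji}\le(m-1)(1+t^2/2).$$

Using Eq. 5 once more,

$$\|a^*e_m\|^2=1+\sum_{i<m}F_{im}+\sum_{i\ge m}F_{im}\le m(1+t^2/2).\qquad\Box$$

*Proof of Theorem 1.* Define $S_Y$, with eigenpairs $(\lambda'_j,e'_j)$, from the $v_r$. Define $S_{XY}$ in the same way from the points $(u_r,v_r)$. All three operators have trace one. Let

$$W=S_{XY}-S_X\otimes S_Y=\int\phi(z)\phi(z)^T\,d\nu.$$

Then $\|W\|_F^2=g$.

Order the pairs $(i,j)$ by decreasing $\lambda_i\lambda'_j$, breaking ties by increasing $i+j$. Let $\Lambda$ consist of the first $N$ pairs, or all pairs if there are fewer. A pair $(i,j)$ comes after every other pair $(i',j')$ with $i'\le i$ and $j'\le j$. Thus

$$ij\le k\quad\text{for the }k\text{-th pair }(i,j).\tag{6}$$

Let $\Pi$ be the orthogonal projection onto the span of the vectors $e_{ij}=e_i\otimes e'_j$, $(i,j)\in\Lambda$.

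We first bound the mass that $\Pi$ misses. Let $\Pi_0$ project onto the range of $S_{XY}$, which has dimension at most $N$. Among projections of rank at most $N$, $\Pi$ maximizes the trace against $S_X\otimes S_Y$. Therefore

$$1-\operatorname{tr}\big(\Pi(S_X\otimes S_Y)\big)\le1-\operatorname{tr}\big(\Pi_0(S_X\otimes S_Y)\big)=\operatorname{tr}(\Pi_0W)\le\sqrt{Ng}.$$

Since $|\operatorname{tr}(\Pi W)|\le\sqrt{Ng}$, we also have $1-\operatorname{tr}(\Pi S_{XY})\le2\sqrt{Ng}$. The function $\chi(z)=\|\Pi\phi(z)\|^2\in[0,1]$ thus satisfies

$$\int(1-\chi)\,d|\nu|\le3\sqrt{Ng}.$$

Choose $A$ with $\|A\|_F=1$ and $\sqrt\ell=\int u^TAv\,d\nu$. Put $T=\sum_{k,l}A_{kl}\,a_k\otimes a_l$. Then $2T\phi(z)=(u^TAv)\phi(z)$, so

$$\int(u^TAv)\,\chi\,d\nu=2\sum_\Lambda\langle We_{ij},T^*e_{ij}\rangle.$$

As $|u^TAv|\le t^2$ on the support of $\nu$,

$$\sqrt\ell\le2\sum_\Lambda\langle We_{ij},T^*e_{ij}\rangle+3t^2\sqrt{Ng}.\tag{7}$$

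Let $E_i$ and $E'_j$ be the Gram matrices of $(a_k^*e_i)_k$ and $(a_l^*e'_j)_l$. By Lemma 2, their operator norms are at most $i(1+t^2/2)$ and $j(1+t^2/2)$. Hence

$$\|T^*e_{ij}\|^2=\operatorname{tr}(A^TE_iAE'_j)\le ij\,(1+t^2/2)^2.$$

Also $\sum_\Lambda\|We_{ij}\|^2\le g$, and $\sum_\Lambda ij\le N(N+1)/2$ by Eq. 6. Applying Cauchy–Schwarz in Eq. 7 gives

$$\sqrt\ell\le\Big[(1+t^2/2)\sqrt{2N(N+1)}+3t^2\sqrt N\Big]\sqrt g\le(1+2t^2)\sqrt{2N(N+1)\,g}.$$

This is Eq. 4. The bound on $R$ follows from Eq. 1 and Lemma 1. $\Box$

### 3.2 Representations that attain the bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge10$, and let $\sigma$ be sufficiently large in terms of $N$ and $\rho_0$.*

*(a) Over admissible pairs with $N$ examples, in all dimensions,*

$$\frac1{3N^2}\le\inf R\le\frac C{N^2}.$$

*(b) Over admissible pairs with $N$ examples and $p=q=1$,*

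$$\frac1{3N^{3/2}}\le\inf R\le\frac{15}{N^{3/2}}.$$

*Both upper bounds are achieved with $Y$ a binary label.*

Lemma 3 converts a differential functional along a curve into a labeled data set. A straight line gives the exponent $3/2$, and the curve of Lemma 4 gives the exponent $2$. Lemma 5 supplies the scalar lower bound.

Let $\gamma$ be a smooth curve in $\mathbb R^p$, defined near $0$, with $\gamma'(0)\ne0$. A *functional of order at most $n$ along $\gamma$* has the form

$$Df=\sum_{k=1}^nc_k\,[\zeta^k]\,f(\gamma(\zeta)),\qquad c_k\in\mathbb R,$$

where $[\zeta^k]$ extracts a Taylor coefficient at $0$. Thus $D1=0$. We apply $D$ coordinatewise to vector-valued maps, and write $Dx$ for its value on the identity map.

**Lemma 3.** *Let $N\ge10$. Suppose that $D$ has order at most $n=\lfloor N/2\rfloor$ and $Dx\ne0$. For all large $\sigma$ there is an admissible pair $(X_\sigma,Y)$ with $N$ examples, binary $Y$ and $\rho<8$, such that*

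$$R\to\|D\Psi\|^2/|Dx|^2\qquad\text{as }\sigma\to\infty.$$

*Proof.* Put $n'=N-n$, and take the Chebyshev nodes

$$\xi_i=\cos\frac{(2i-1)\pi}{2n}\quad(i\le n),\qquad\xi'_i=\cos\frac{(2i-1)\pi}{2n'}\quad(i\le n').$$

By Gauss–Chebyshev quadrature, both families have the moments of the arcsine distribution through degree $2n-1$.

Let $d_0$ be the median distance among these $N$ nodes. A subinterval of $[-1,1]$ of length at most $1/2$ spans an angle of at most $\pi/3$. Each node therefore has at most $N/3+1<(N-1)/2$ other nodes within distance $1/4$. Hence $d_0>1/4$.

Set $\tau=1/(\sigma d_0|\gamma'(0)|)$. The first $n$ power sums have an invertible Vandermonde Jacobian at $\xi$. For small $\tau$, the inverse function theorem gives $\tilde\xi=\xi+O(\tau)$ with

$$\frac1n\sum_i\tilde\xi_i^{\,k}-\frac1{n'}\sum_i(\xi'_i)^k=c_k\tau^{n+1-k},\qquad1\le k\le n.$$

For $k=n+1\le2n-1$, the left side is $O(\tau)$.

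Let $X_\sigma$ have rows $\gamma(\tau\tilde\xi_i)$, labeled $1$, and $\gamma(\tau\xi'_i)$, labeled $0$. Its distances are $\tau|\gamma'(0)|$ times the node distances, up to $O(\tau^2)$. Thus $h=\sigma d_X\to1$, and eventually $\operatorname{diam}X/d_X<8$. More than half of the pairs have different labels, so $d_Y=\operatorname{diam}Y=1$.

Write $\mathcal Ef$ for the mean of $f$ over class $1$ minus its mean over class $0$. Taylor's theorem gives

$$\mathcal Ef=\tau^{n+1}\big(Df+O(\tau)\big).$$

For $f=\Psi(\cdot/h)$ this holds in norm, uniformly for $h$ near $1$.

The measure $\nu$ is $nn'/N^2$ times the product of two signed measures: the difference of the two class distributions, and the difference of two point masses at distance $1/\sigma$. Eq. 2 and translation invariance give

$$\frac g\ell=2\sigma^2\big(1-e^{-1/(2\sigma^2)}\big)\,\frac{\|\mathcal E\Psi(\cdot/h)\|^2}{|\mathcal Ex|^2/h^2}.\tag{8}$$

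This tends to $\|D\Psi\|^2/|Dx|^2$. By Lemma 1, $\kappa_X\kappa_Y\to1$. $\Box$

**Lemma 4.** *For large even $k$, let $M=\lfloor k/127\rfloor$. There are a curve in $\mathbb R^{2M+1}$ and a functional $D$ of order at most $k$ along it such that, as $k\to\infty$,*

$$\frac{\|D\Psi\|^2}{|Dx|^2}\le(1+o(1))\frac k{\pi^2M^3}=O(k^{-2}).$$

The curve is nearly straight, but has $2M$ weak poles in mutually orthogonal directions. Their contributions to $Dx$ add with the same sign, while their leading contributions to $D\Psi$ are orthogonal.

*Proof.* Let $\epsilon=e^{-k/3}$. For $1\le|j|\le M$, put

$$\epsilon_j=\epsilon\,(|j|/M)^{(k+1)/2},\qquad y_j(\zeta)=\frac{\epsilon_j}{\zeta-2\pi j}.$$

In this proof $y=(y_j)$ denotes the last $2M$ coordinates of the curve, and $y\cdot y=\sum_jy_j^2$. Define

$$\gamma(\zeta)=\big(\zeta/\sqrt k,\ y(\zeta)\big),\qquad\omega(\zeta)=(2\pi M/\zeta)^{k+1}\sin\zeta,$$

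$$Df=-\operatorname*{Res}_{\zeta=0}\ \omega(\zeta)\,e^{y(\zeta)\cdot y(\zeta)/2}f(\gamma(\zeta)).$$

This is a real combination of Taylor coefficients of $f\circ\gamma$ of order below $k$. Both $\omega$ and $y\cdot y$ are even in $\zeta$, so $D1=0$.

Let $\Phi(\zeta,y)$ be entire, with values in a Hilbert space. Suppose that $\|\Phi\|\le Be^{(\operatorname{Im}\zeta)^2/k}$ for $|\zeta|\le k$ and $|y|\le1$. Appendix A shows by contour integration that

$$-\operatorname*{Res}_{\zeta=0}\ \omega(\zeta)\Phi(\zeta,y(\zeta))=\frac{\epsilon^2}2\sum_j\operatorname{sgn}(j)\,\partial_{y_j}^2\Phi(2\pi j,0)+O(Bk^2\epsilon^3).\tag{9}$$

To compute $D\Psi$, take $\Phi=\Psi(\zeta/\sqrt k)\otimes(y^\alpha/\sqrt{\alpha!})_\alpha$. Its norm is $\exp((\operatorname{Im}\zeta)^2/k+|y|^2/2)$, so $B=2$ is valid. The $2M$ vectors $\frac12\partial^2_{y_j}\Phi(2\pi j,0)$ are orthogonal, each of squared norm $1/2$. Hence

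$$\|D\Psi\|=\epsilon^2\big(\sqrt M+o(1)\big).$$

For the first coordinate of $Dx$, take $\Phi=e^{y\cdot y/2}\zeta/\sqrt k$ and $B=2\sqrt k$. This gives

$$|Dx|\ge\epsilon^2\Big(\sum_j\frac{\pi|j|}{\sqrt k}-o(1)\Big)=\epsilon^2\Big(\frac{\pi M(M+1)}{\sqrt k}-o(1)\Big).$$

The lemma follows by division. $\Box$

For the scalar case, put $b_k=(2k+1)!/(4^kk!^2)$. Since $b_0=1$ and $b_{k+1}/b_k=(2k+3)/(2k+2)$, induction gives

$$\sqrt{k+1}\le b_k\le\sqrt{2k+1}.\tag{10}$$

**Lemma 5.** *Along any sequence of pairs with $p=q=1$, $N$ fixed, $\ell>0$ and $t\to0$, we have $\limsup\ell/g\le2N^{3/2}$.*

*Proof.* Use the notation of the proof of Theorem 1. By passing to subsequences, we may assume that $\Lambda$ and $A=\pm1$ are constant. Let $e^0_j$ be the standard basis sequence supported at index $j-1$. In one variable, $\|a^*e\|^2=\sum_k(k+1)e(k)^2$.

We claim that $e_j\to e_j^0$ in this weighted norm, after a choice of signs. Suppose this holds for smaller indices. Orthogonality then gives $e_j(k)\to0$ for $k<j-1$. By Lemma 2,

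$$\sum_k(k+1-j)\,e_j(k)^2\le jt^2/2.$$

The sum over $k\ge j$ therefore tends to zero. Since $k+1\le(j+1)(k+1-j)$ in that range, the claim follows. It holds for $e'_j$ as well.

We may thus replace $e_{ij}$ by $e^0_i\otimes e^0_j$ in Eq. 7, with error $o(\|W\|_F)=o(\sqrt g)$. Because $u\langle e^0_i,\phi(u)\rangle^2=\sqrt{b_{i-1}}\,\Psi_{2i-1}(u)$, we obtain

$$\sqrt\ell\le\sum_\Lambda\sqrt{b_{i-1}b_{j-1}}\ \Big|\int\Psi_{2i-1}(u)\Psi_{2j-1}(v)\,d\nu\Big|+o(\sqrt g).$$

Cauchy–Schwarz and Eqs. 2, 6 and 10 now give

$$\limsup\ell/g\le\sum_\Lambda b_{i-1}b_{j-1}\le2\sum_\Lambda\sqrt{ij}\le2N^{3/2}.\qquad\Box$$

*Proof of Theorem 2.* The lower bound in (a) follows from Theorem 1, since $t\le\rho_0/\sigma$ and $2N(N+1)<3N^2$. The lower bound in (b) follows from Lemmas 1 and 5.

For the upper bound in (b), let $n=\lfloor N/2\rfloor$ and $J=\lfloor(n+1)/2\rfloor\ge(N-1)/4$. Take $\gamma(\zeta)=\zeta$ and

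$$Df=\sum_{k=0}^{J-1}\frac{(2k+1)!}{2^kk!}\,[\zeta^{2k+1}]\big(e^{\zeta^2/2}f(\zeta)\big).$$

Then $D1=0$, the order is at most $n$, and by Eq. 10

$$\|D\Psi\|^2=Dx=\sum_{k<J}b_k\ge\tfrac23J^{3/2}.$$

Lemma 3 gives a limiting ratio of at most $12(N-1)^{-3/2}<15N^{-3/2}$.

For the upper bound in (a), combine Lemmas 3 and 4, with $k$ the largest even integer not exceeding $n$. This covers all $N$ above an absolute threshold. The remaining values follow from (b) by enlarging $C$. $\Box$

### 3.3 Dependence on the size of linear CKA

Now fix $p,q$ and let $N$ be arbitrary. Let $r(\sigma,c)$ be the infimum of $R$ over admissible pairs with $\mathrm{CKA}_{\rm lin}\ge c$. Put

$$s=\frac{p+q+4}2,\qquad B_m=\binom{m+s}m=\prod_{k=1}^m\Big(1+\frac sk\Big).$$

**Theorem 3.** *(a) If $m\ge0$ is an integer and $4m<\beta<4m+4$, then*

$$\lim_{\sigma\to\infty}r(\sigma,\sigma^{-\beta})=1/B_m.$$

*(b) For each sufficiently large fixed $\sigma$, as $c\to0$,*

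$$r(\sigma,c)=\big(1+O(\sigma^{-2})+o(1)\big)\,\Gamma(s+1)\left(\frac{2\log\log(1/c)}{\log(1/c)}\right)^{s}.$$

*The constant in the $O$ term depends only on $p,q,\rho_0$.*

*Note.* An additive error of order $\sigma^{-2}$ protects linear CKA values down to $\sigma^{-2}$. Part (a), with $m=0$, shows that relative loss in fact begins only at $\sigma^{-4}$.

Both parts follow from a pair of matching estimates, proved in Appendix B.

**Lemma 6.** *There is $C_0=C_0(p,q,\rho_0)$ such that the following hold for all $\sigma\ge1$ and integers $m\ge0$, with $\theta_m=(C_0/\sigma^2)^{m+1}/m!$.*

*(i) Every admissible pair with $\mathrm{CKA}_{\rm lin}\ge c$ satisfies $\sqrt{B_mg/\ell}\ge1-\theta_m/\sqrt c$.*

*(ii) If $\theta_m\le1/2$, some admissible pair satisfies*

$$\mathrm{CKA}_{\rm lin}\ge\frac{\sigma^{-4m}}{C_0^{2m+2}\,m!^2},\qquad\sqrt{B_mg/\ell}\le\frac{1+\theta_m}{1-\theta_m}.$$

*Proof of Theorem 3.* By Lemma 1, $R=(1+O(\sigma^{-2}))\,g/\ell$, uniformly in $N$.

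For (a), put $c=\sigma^{-\beta}$. Since $\beta<4m+4$, we have $\theta_m/\sqrt c\to0$, so (i) gives the lower bound. Since $\beta>4m$, the pair in (ii) eventually has $\mathrm{CKA}_{\rm lin}\ge c$. This gives the upper bound.

For (b), fix $0<\eta<1$ and let

$$m_\pm=\left\lfloor(1\pm\eta)\frac{\log(1/c)}{2\log\log(1/c)}\right\rfloor.$$

By Stirling's formula, $m_\pm!=c^{-(1\pm\eta)/2+o(1)}$. Any fixed positive number raised to the power $m_\pm$ is $c^{o(1)}$. Thus $\theta_{m_+}/\sqrt c\to0$ and $\theta_{m_-}\to0$, and the pair in (ii) for $m_-$ eventually has $\mathrm{CKA}_{\rm lin}\ge c$. The infimum of $g/\ell$ therefore lies between $(1-o(1))/B_{m_+}$ and $(1+o(1))/B_{m_-}$. Use $B_m\sim m^s/\Gamma(s+1)$ and let $\eta\to0$. $\Box$

## 4 Illustration

*A six-example data set.* The loss can be seen by hand. Give the label $\pm1$ to the three scalar examples

$$-1\pm\delta,\qquad\mp(2-5/\sigma^2)\,\delta,\qquad1\pm\delta.$$

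As $\delta\to0$, we have $d_X\to1$ and $\rho\to2$. Put $\tau=1/\sigma$. To first order in $\delta$, the difference between the class means of $f(u)$ is proportional to

$$f'(-\tau)-(2-5\tau^2)f'(0)+f'(\tau)=\tau^2\big(f'''(0)+5f'(0)\big)+O(\tau^4).$$

For $Df=f'''(0)+5f'(0)$, we have $Dx=5$. The nonzero entries of $D\Psi$ are $2$ and $\sqrt6$. By Eq. 8,

$$\lim_{\sigma\to\infty}\ \lim_{\delta\to0}R=\frac{4+6}{25}=\frac25.$$

The relative error tends to $60\%$, although $(\rho/\sigma)^2\to0$.

*Sizes of the steps.* Table 1 evaluates Theorem 3(a). Its last two rows use layer widths from the experiments in [4]. The entries are worst cases over all representations of those widths.

**Table 1.** Limiting smallest ratio when $\mathrm{CKA}_{\rm lin}\ge\sigma^{-\beta}$.

| $(p,q)$ | $0<\beta<4$ | $4<\beta<8$ | $8<\beta<12$ | $12<\beta<16$ |
|---|---|---|---|---|
| $(1,1)$ | $1$ | $1/4$ | $1/10$ | $1/20$ |
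| $(16,4)$ | $1$ | $1/13$ | $1/91$ | $1/455$ |
| $(64,16)$ | $1$ | $1/43$ | $1/946$ | $1/14190$ |

## 5 Conclusions

A bandwidth far above the eccentricity does not ensure that Gaussian CKA approximates linear CKA in relative terms. The fraction of linear CKA that must survive is of order $N^{-2}$ in general and $N^{-3/2}$ for scalar features, and neither order can be improved. In fixed dimensions, the loss begins when linear CKA reaches the scale $\sigma^{-4}$. It then increases by an explicit factor at each further power of $\sigma^{-4}$.

## 6 Future Work

The curve in Lemma 4 uses a dimension proportional to $N$. For fixed dimensions other than $p=q=1$, our results place the smallest ratio between the orders $N^{-2}$ and $N^{-3/2}$, and the exact exponent remains open. The constant obtained in Theorem 2(a) is large, and we have not optimized it. We have also not determined the limits in Theorem 3(a) at the transition values $\beta=4,8,\dots$

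## Appendix A: Proof of Eq. 9

All implied constants here are absolute, and $k$ is large. Apply the residue theorem to $\omega(\zeta)\Phi(\zeta,y(\zeta))$ on the circle $|\zeta|=k$. The singularities inside are $0$ and the points $2\pi j$, $1\le|j|\le M$.

*The outer circle.* Here $|y(\zeta)|\le1$, $|\sin\zeta|\le e^k$ and $\|\Phi\|\le Be^k$. Also $2\pi M/k\le2\pi/127<e^{-3}$. The integrand therefore has norm at most $Be^{-k}=B\epsilon^3$, and the integral is $O(Bk\epsilon^3)$.

*The residue at $2\pi j$.* Work on the disc $|\zeta-2\pi j|\le1/k$. Let $y'$ collect the coordinates other than $y_j$. They are holomorphic on this disc, and

$$|y'(\zeta)|^2\le2\epsilon^2\sum_{r\ge1}(2\pi r-1)^{-2}\le\epsilon^2.$$

Expand $\Phi=\sum_{r\ge0}\Phi_r(\zeta,y')\,y_j^r$. For $|y'|\le1/2$, Cauchy's estimate gives $\|\Phi_r\|\le2^{r+1}B$.

The terms $r=0,1$ contribute no residue, because $\omega(2\pi j)=0$.

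Since $\omega'(2\pi j)=(M/j)^{k+1}$ and $k+1$ is odd, the term $r=2$ contributes

$$\operatorname{sgn}(j)\,\epsilon^2\,\Phi_2\big(2\pi j,y'(2\pi j)\big)=\operatorname{sgn}(j)\,\frac{\epsilon^2}2\,\partial^2_{y_j}\Phi(2\pi j,0)+O(B\epsilon^3).$$

The error bound is Cauchy's estimate in $y'$.

On the boundary of the disc, $|y_j|=k\epsilon_j$, so the terms $r\ge3$ sum to $O(Bk^3\epsilon_j^3)$. On the same circle,

$$|\omega|=O\big((M/|j|)^{k+1}/k\big)=O\big(\epsilon^2/(k\epsilon_j^2)\big).$$

The circle has length $2\pi/k$. These terms therefore contribute $O(Bk\epsilon^2\epsilon_j)=O(Bk\epsilon^3)$.

Summing over the $2M\le k$ values of $j$ proves Eq. 9. $\Box$

## Appendix B: Proof of Lemma 6

### B.1 Approximation of a bilinear function

For $\|A\|_F=1$, define

$$f_m(z)=(u^TAv)\,e^{-|z|^2/2}\sum_{k=0}^m\frac{|z|^{2k}}{2^kk!}.$$

The Poisson tail bound $e^{-\mu}\sum_{k>m}\mu^k/k!\le\mu^{m+1}/(m+1)!$ gives

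$$|f_m(z)-u^TAv|\le\frac{t^{2m+4}}{(m+1)!}\qquad\text{for }|u|,|v|\le t.\tag{11}$$

Write $f_m=\langle\hat f_m,\Psi\rangle$, where $\hat f_m$ is supported on $|\alpha|\le2m+2$. We claim that $\|\hat f_m\|^2=B_m$.

Give polynomials the inner product in which the $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Multiplication by $|z|^2$ is then adjoint to the Laplacian. The polynomial $u^TAv$ has norm one and is harmonic and homogeneous of degree two, so

$$\nabla^2\big(|z|^{2k}u^TAv\big)=4k(k+s-1)\,|z|^{2k-2}u^TAv.$$

By induction, $|z|^{2k}u^TAv/(2^kk!)$ has squared norm $\binom{k+s-1}k$. Different degrees are orthogonal. Summing over $k\le m$ proves the claim.

### B.2 Proof of (i)

Choose $A$ with $\sqrt\ell=\int u^TAv\,d\nu$. The total variation of $\nu$ is at most $2$, so Eqs. 2 and 11 give

$$\sqrt\ell\le\sqrt{B_mg}+\frac{2t^{2m+4}}{(m+1)!}.$$

By Lemma 1, $\sqrt\ell\ge\sqrt c/(8(pq)^{1/4}\sigma^2)$. Dividing by $\sqrt\ell$ proves (i) for any $C_0\ge16(pq)^{1/4}\rho_0^4$.

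### B.3 Proof of (ii)

We construct a joint distribution and then sample from it. Let $P,Q$ be uniform on the unit balls of $\mathbb R^p,\mathbb R^q$. Their median distances $d_P,d_Q$ lie in $[1/2,2]$, since a ball of radius $r\le1$ has probability at most $r$. Put $u=x/(\sigma d_P)$ and $v=y/(\sigma d_Q)$, so that $|u|,|v|\le2/\sigma$. Choose $A$ so that $u^TAv$ is the product of the first coordinates of $u$ and $v$.

Let $n=4m+3$. There is a unique polynomial $V(x,y)$ of degree at most $n$ with

$$\int z^\alpha V\,dP\,dQ=\sqrt{\alpha!}\,(\hat f_m)_\alpha\qquad(|\alpha|\le n).\tag{12}$$

By uniqueness, $V$ is odd in the first coordinate of $x$ and in the first coordinate of $y$.

We next bound $V$. Let $\|V\|_{\rm c}$ be the sum of the absolute values of its coefficients. Expansion in Legendre polynomials on an inscribed cube gives

$$\|V\|_{\rm c}\le C_1^{n+1}\|V\|_{L^2(P\times Q)},\qquad C_1=C_1(p,q).$$

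By Eq. 12, every moment of $V$ in $(x,y)$ of degree at most $n$ has absolute value at most

$$\mu=(2\sigma)^{2m+2}\sqrt{(2m+2)!\,B_m}.$$

Thus $\|V\|_{L^2}^2\le\mu\|V\|_{\rm c}$, and so $\|V\|_{\rm c}\le C_1^{2n+2}\mu$. Now $\sqrt{(2m+2)!}\le4^{m+1}m!$ and $B_m\le(1+s)^m$. On the product of the balls, we obtain

$$e^{|z|^2/2}|V|\le Z:=(C_2\sigma^2)^{m+1}m!,\qquad C_2=C_2(p,q).$$

Consequently $1+e^{|z|^2/2}V/Z$ is a probability density with respect to $P\times Q$. By oddness, its marginals are $P$ and $Q$. Define $\nu,g,\ell$ for this distribution as in Eq. 2, and put $\theta=(64C_2/\sigma^2)^{m+1}/m!$.

By Eq. 12, $Z\int\Psi\,d\nu$ agrees with $\hat f_m$ through degree $n$. The Poisson tail bound gives

$$\sum_{|\alpha|>n}\Psi_\alpha(z)^2\le\frac{(8/\sigma^2)^{4m+4}}{(4m+4)!}.$$

Since $(4m+4)!\ge m!^4$, it follows that $Z^2g\le B_m+\theta^2$.

The coefficients of $f_{2m}$ are supported in degrees at most $n$, and agree with $\hat f_m$ through degree $2m+2$. Hence $Z\int f_{2m}\,d\nu=B_m$. Here $\nu$ has total variation at most $1$. Eq. 11, with $2m$ and $2/\sigma$ in place of $m$ and $t$, gives

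$$Z\sqrt\ell\ge B_m-Z\,\frac{(2/\sigma)^{4m+4}}{(2m+1)!}\ge B_m-\theta.$$

Take $C_0>64C_2$, so that $\theta<\theta_m\le1/2$. Then

$$\sqrt{B_mg/\ell}\le\frac{1+\theta}{1-\theta}<\frac{1+\theta_m}{1-\theta_m}.$$

The covariance matrices of $u$ and $v$ have Frobenius norm at most $4/\sigma^2$. Hence

$$\mathrm{CKA}_{\rm lin}\ge\frac{\sigma^4\ell}{16}\ge\frac{\sigma^4}{64Z^2}>\frac{\sigma^{-4m}}{C_0^{2m+2}\,m!^2}.$$

Finally, draw $N$ independent examples from this distribution and let $N\to\infty$. Almost surely, the empirical distributions converge weakly. The sample medians then converge to $d_P,d_Q$, because the distance distribution functions are continuous and strictly increasing on $[0,2]$. As the supports are compact, $g$, $\ell$ and $\mathrm{CKA}_{\rm lin}$ converge to their population values. Also $\limsup\rho\le4$. Both inequalities above are strict, so a sufficiently large sample is an admissible pair satisfying (ii). $\Box$
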